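# Last Round Convergence in Zero-Sum Network Games: One Uninformed Player Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated zero-sum network games in which all players but one run ordinary follow-the-regularized-leader, each with her own steep analytic regularizer. Left alone, such learners need not converge. We give an algorithm with which the remaining player makes the whole network converge to its Nash equilibrium, almost surely and in the last round, so that every player has no instant regret. She knows neither the payoffs, nor the graph, nor the regularizers, and bandit feedback on her own payoff is enough. The result holds on every graph, outside a null set of games that does not depend on the regularizers. It requires that the players who mix in equilibrium be connected to her through one another, and we show that this condition is necessary.

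## 1 Introduction

When the players of a zero-sum game use no-regret algorithms, their average strategies approach equilibrium. The same holds in networks of pairwise zero-sum games (Cai and Daskalakis, 2011). The strategies actually played behave differently: regularized learning cycles in continuous time (Mertikopoulos et al., 2018) and drifts away from an interior equilibrium in discrete time (Bailey and Piliouras, 2018).

Dinh et al. (2020) asked whether one participant can remove this instability by herself. One of their examples is a public company that wants a stable market and cannot choose its competitors' algorithms. They gave a positive answer for two players, when the stabilizing player knows the payoff matrix and the opponent uses one of four standard algorithms. They left open other algorithms, incomplete knowledge of the matrix, and bandit feedback.

A market has many participants, and this changes the problem. A single opponent can be held in place by a minimax strategy and then pushed in a useful direction. Several opponents keep moving in response to each other. Our player may have two actions and one neighbour, while the oscillation she wants to stop has many dimensions and takes place far away.

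We show that she can still stop it. The learners nearly conserve an energy that measures their distance from equilibrium. From time to time our player adds a small random perturbation to her strategy, designed to act as a cold heat bath. Because mixed strategies saturate at the vertices of the simplex, her influence turns out to reach every direction of the state space. The network therefore takes on the temperature of the bath, which she lowers to zero.

### 1.1 Our contributions

We propose *Last Round Convergence by Cooling* (LRCC). For every graph and almost every zero-sum game on it, we prove the following dichotomy.

- If the mixing players are connected to the player who runs LRCC, then all strategies converge almost surely to the Nash equilibrium (Theorem 9) and all players have no instant regret (Theorem 12). This holds for all admissible regularizers and all initial conditions, including under bandit feedback.
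- Otherwise, no strategy of that player has this guarantee, whatever she knows (Theorem 11).

The equilibrium need not be fully mixed, and her own equilibrium strategy may be pure. The connectivity condition is automatic when she interacts with everyone, for instance on the complete graph.

### 1.2 Related work

Global last round convergence in zero-sum networks is known when *all* players adopt a modified algorithm, based for example on optimism (Anagnostides et al., 2022) or averaging (Cai et al., 2025).

Besides Dinh et al. (2020), two works on a single intervening player are closest to ours. Toonsi and Shamma (2023) give an eigenvector condition under which one player, with dynamics designed for the game, can *locally* stabilize a fully mixed equilibrium against gradient play. Zhang et al. (2026) study a player who knows the game, the learning rules and the initial state. For several continuous-time learners they give sufficient conditions for controllability, which include a Lie rank hypothesis, and they do not address convergence. We prove the rank property that we need, and obtain global convergence in discrete time without that knowledge.

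Several of our tools have precedents. The energy is the Fenchel coupling (Mertikopoulos and Sandholm, 2016), and the Hamiltonian view of these games is due to Bailey and Piliouras (2019). Resampling a variable to impose a temperature goes back to Andersen (1980), annealing to Kirkpatrick et al. (1983), and oscillator networks with local heat baths are studied by Cuneo et al. (2018). Sontag and Sussmann (1997) used saturation to prove controllability of recurrent neural networks. We also use the rank argument of Krener (1974), and a mixing argument in the spirit of Lovász and Simonovits (1993).

### 1.3 Key assumptions

The following assumptions are made precise in Section 2.

- **A1.** The other players use follow-the-regularized-leader (FTRL) with steep analytic regularizers and step sizes proportional to $t^{-p}$, for a common $p\in(1/2,1)$.
- **A2.** Each player has an estimate of her own payoff vector, with decaying bias and moderately growing variance.

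A1 allows different regularizers and different learning-rate constants for different players. Of all this, LRCC uses only $p$. A2 covers exact, sampled and bandit feedback. Our theorem does not contain those of Dinh et al., which for two players also allow degenerate games, constant steps and, under further conditions, the Euclidean regularizer.

### 1.4 Structure of the paper

Section 2 sets up the model. Section 3 presents LRCC and proves the dichotomy. Section 4 treats instant regret, and Section 5 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries

Players $0,1,\dots,N$ are the vertices of a graph with no isolated vertex. Player $0$ is ours, and the others are *learners*. Player $i$ has $n_i\ge2$ actions, and $\mathcal X=\prod_i\Delta_{n_i}$ is the set of mixed profiles. A *game* is an antisymmetric block matrix $A$ with $A_{ij}=0$ unless $i$ and $j$ are adjacent. At a profile $x$, player $i$ has payoff vector $(Ax)_i$. "Almost every" refers to Lebesgue measure on the linear space of games.

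Since $x\cdot Ax=0$, a profile $x^*$ is a Nash equilibrium exactly when
$$x\cdot Ax^*\le0\qquad\text{for all }x\in\mathcal X.\tag{1}$$
Let $S_i$ be the support of $x_i^*$, and let $\mathcal X^*$ be the face of $\mathcal X$ with these supports. Let $W_i$ be the space of vectors supported on $S_i$ whose coordinates sum to zero. Put $W=\bigoplus_iW_i$ and $D=\dim W$. Write $P$ for the orthogonal projection onto $W$ and $J=PA|_W$. Then $J$ is antisymmetric and $PAx^*=0$.

**Lemma 1.** *In almost every game the equilibrium $x^*$ is unique, every action outside its support is strictly suboptimal, and $J$ is invertible.*

We consider only such games. Player $i$ is *mixing* if $|S_i|\ge2$.

**Definition 2.** The game is *connected for player $0$* if player $0$ and the mixing learners induce a connected subgraph.

**Definition 3.** A regularizer $h_i:\Delta_{n_i}\to\mathbb R$ is *admissible* if it is strongly convex, Hölder continuous, real analytic on the relative interior of each face, and steep. Steep means that, for every face and every $z$, the maximizer of $z\cdot x-h_i(x)$ over the face lies in its relative interior. With $\gamma_t=t^{-p}$ and an arbitrary initial score, FTRL is
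$$x_{i,t}=\operatorname*{argmax}_{x\in\Delta_{n_i}}\{z_{i,t}\cdot x-h_i(x)\},\qquad z_{i,t+1}=z_{i,t}+\gamma_t\hat u_{i,t}.\tag{2}$$

Negative entropy is admissible and gives the multiplicative weight update (MWU). So are the Tsallis regularizers $-\sum_a x(a)^\alpha$ with $0<\alpha<1$. Individual learning rates are absorbed by scaling $h_i$.

Player $0$ also maintains (2), say with entropy, but plays a strategy $y_t$ of her choice. Write $x_t=(x_{0,t},\dots,x_{N,t})$ and $X_t=(y_t,x_{1,t},\dots,x_{N,t})$. Let $\mathcal F_t$ be the history up to and including the choice of $X_t$.

**Definition 4.** The feedback is *admissible* if, for some $\rho>1-p$ and $\lambda<2p-1$,
$$\big|\mathbb E[\hat u_t\mid\mathcal F_t]-AX_t\big|\le Ct^{-\rho},\qquad \mathbb E\big[|\hat u_t|^2\mid\mathcal F_t\big]\le Ct^{\lambda}.$$

Norms are Euclidean, and $C,c$ are positive constants that may change from line to line.

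We next define the energy. Let $h=\sum_ih_i$ be $\mu$-strongly convex. For $x'\in\mathcal X$ put
$$F_{x'}(z)=\max_{x\in\mathcal X}\{z\cdot(x-x')-h(x)+h(x')\}\ge0 .$$
This function is convex, and its gradient is $(1/\mu)$-Lipschitz and equals $x_t-x'$ at $z_t$. Hence
$$F_{x'}(z_{t+1})\le F_{x'}(z_t)+\gamma_t\hat u_t\cdot(x_t-x')+\frac{\gamma_t^2|\hat u_t|^2}{2\mu}.\tag{3}$$
The energy is $V_t=F_{x^*}(z_t)\ge\frac\mu2|x_t-x^*|^2$. If $x^*$ is fully mixed, the feedback is exact and $y_t=x_{0,t}$, then convexity gives $V_{t+1}\ge V_t$. Some intervention is therefore needed.

The energy on the equilibrium face is
$$H(\zeta)=\max_{x\in\mathcal X^*}\{\zeta\cdot(x-x^*)-h(x)+h(x^*)\},\qquad\zeta\in W.$$
Its maximizer $\sigma(\zeta)$ is the inverse of the gradient of $h|_{\mathcal X^*}$, so $\sigma$ is analytic. The gradient $\nabla H=\sigma-x^*$ is bounded and Lipschitz. The function $H$ is convex, grows at least linearly, and has minimum $0$ at a unique point $\zeta^*$. With $\zeta_t=Pz_t$ we have $H(\zeta_t)\le V_t$.

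## 3 Last round convergence to Nash equilibrium

Let $\Gamma_t=\sum_{s<t}\gamma_s$ and $\bar X_t=\Gamma_t^{-1}\sum_{s<t}\gamma_sX_s$, and let $\bar y_t$ be player $0$'s component of $\bar X_t$. For $k\ge1$ set
$$m_k=\lceil\log_2(k+1)\rceil,\qquad\theta_k=4^{-k},\qquad M_k=2^{km_k},\qquad t_k=2^{km_k^2}.$$
Thus $M_k$ outgrows every power of $1/\theta_k$, and $t_k$ outgrows every power of $M_k$. Let $\Pi$ be the Euclidean projection onto $\Delta_{n_0}$.

> **Algorithm 1: Last Round Convergence by Cooling (LRCC)**
>
> Draw $y^\circ$ uniformly from $\Delta_{n_0}$, once. Update (2) in every round. Outside episodes, play $y_t=x_{0,t}$. Episode $k$ begins in round $t_k$:
>
> 1. Set $d_k=y^\circ-\bar y_{t_k}$, $\;w_k=z_{0,t_k}/\Gamma_{t_k}$ and $I=0$.
> 2. Play $M_k$ consecutive *pieces*. At the start of each, draw fresh independent $q,s$ uniformly from $[0,1]$. The piece lasts until its step sizes sum to at least $s$. In each of its rounds:
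>    - play $y_t=\Pi(x_{0,t}+\theta_kq\,d_k)$;
>    - add $\gamma_t\,d_k\cdot(\hat u_{0,t}-w_k)$ to $\log\frac q{1-q}$;
>    - subtract $\gamma_t\,(y_t-x_{0,t})\cdot(\hat u_{0,t}-w_k)$ from $I$.
> 3. Stop the episode early if $I>2^{1-k}$ or if round $t_{k+1}$ is reached.

The vectors $\bar y_{t_k}$ and $w_k$ estimate her equilibrium strategy and payoff vector. The variable $q$ is a two-action MWU learner that is repeatedly reset at random, and it serves as the heat bath. The counter $I$ measures the energy she has put into the network.

**Lemma 5.** *Under LRCC there is $\kappa\in(0,p)$ such that each of the following is almost surely $O(t^{-\kappa})$:*

*(a) $\sum_{s\ge t}\gamma_s^2|\hat u_s|^2$, and $\sup_{t'\ge t}\big|\sum_{s=t}^{t'}\gamma_sv_s\cdot(\hat u_s-AX_s)\big|$ for any given bounded adapted sequence $(v_s)$;*

*(b) $\bar X_t-x^*$ and $z_t/\Gamma_t-Ax^*$;*

*(c) $x_t-\sigma(\zeta_t)$ and $V_t-H(\zeta_t)$.*

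### 3.1 Cooling in continuous time

In this subsection the game is connected for player $0$ and $D\ge1$. Put $d=y^\circ-x_0^*$, extended by zeros in the learners' coordinates, and $b=PAd$. We will see that a late piece follows
$$\dot\zeta=J\nabla H(\zeta)+\theta q\,b,\qquad\dot q=-q(1-q)\,b\cdot\nabla H(\zeta).\tag{4}$$
Along (4),
$$\dot H=\theta q\,b\cdot\nabla H(\zeta)=O(\theta).\tag{5}$$

The first lemma says that the single direction $b$ is enough to reach all of $W$.

**Lemma 6.** *For almost every game that is connected for player $0$, and almost every $y^\circ$, the following holds for all admissible regularizers. If the vector fields $J\nabla H$ and $b$ are everywhere tangent to a nonempty smooth submanifold of $W$, then that submanifold has dimension $D$.*

Fix such a game and such a $y^\circ$. A *block* consists of $D$ consecutive pieces. For $\omega=(q_1,s_1,\dots,q_D,s_D)\in[0,1]^{2D}$, let $\Theta(\zeta,\theta,\omega)$ be the point reached from $\zeta$ by setting $q=q_j$ and running (4) for time $s_j$, for $j=1,\dots,D$ in turn. Let $\mathcal P(\zeta,\cdot)$ be its law when $\omega$ is uniform.

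**Lemma 7.** *For every closed ball $K\subset W$ there are $R\ge1$ and $C$ such that, for all small $\theta>0$ and all $\zeta\in K$:*

*(a) $\mathcal P(\zeta,\cdot)$ is the sum of a measure with Lebesgue density at most $\theta^{-R}$ and a measure of mass at most $C\theta$;*

*(b) some probability measure $\chi$ satisfies $\mathcal P(\zeta',\cdot)\ge\theta^R\chi$ whenever $|\zeta'-\zeta|\le\theta^R$;*

*(c) if $0<\varepsilon\le\theta$ and $|\zeta'-\zeta|\le\varepsilon^R$, then $\mathcal P(\zeta,\cdot)$ and $\mathcal P(\zeta',\cdot)$ are within $C\varepsilon$ in total variation.*

These estimates imply that one episode removes almost all the energy, without first raising it by much.

**Lemma 8.** *Fix $E,\kappa>0$, let $k$ be large, and let $H(Y_0)\le E$. Suppose $Y_{j+1}=\Theta(Y_j',\theta_k,\omega_{j+1})$, where $|Y_j'-Y_j|\le t_k^{-\kappa}$ and $\omega_{j+1}$ is uniform and independent of $Y_0,Y_0',\dots,Y_j,Y_j'$. Put $j_k=\lfloor M_k/D\rfloor$. With probability at least $1-C\theta_k$,*
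$$H(Y_j)\le H(Y_0)+2^{-k}\ \text{ for all }j\le j_k,\qquad\text{and}\qquad H(Y_{j_k})\le2^{-k}.\tag{6}$$
*The constant $C$ and the threshold for $k$ are uniform over such processes.*

### 3.2 Last round convergence under FTRL

**Theorem 9.** *Fix the graph and the numbers of actions. There is a null set of games outside which the following holds. Suppose that the game is connected for player $0$ and that she follows LRCC. Then, for all admissible regularizers, all initial scores and all admissible feedback, almost surely*
$$|X_t-x^*|=O\big(t^{-c_0/(\log\log t)^2}\big),$$
*where $c_0>0$ is an absolute constant. In particular, $X_t\to x^*$.*

**Proof.** Condition on a $y^\circ$ as in Lemma 6. Implied constants may be random but do not depend on the episode or the round. Let $\tau_k$ be the first round after episode $k$. Note that $M_kt_k^{-\kappa}=O(\theta_k)$ for every $\kappa>0$.

*Step 1: the energy cannot rise much.* By antisymmetry, (1) and $A_{00}=0$,
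$$(x_t-x^*)\cdot AX_t\le-(y_t-x_{0,t})\cdot(AX_t-Ax^*)_0 .$$
The right side vanishes outside episodes. By Lemma 5(a,b), its $\gamma_t$-weighted sum over an initial part of episode $j$ equals the current value of $I$ up to $O(M_jt_j^{-\kappa})$. One round changes $I$ by $O(t_j^{-\kappa})$, so the stopping rule bounds this sum above by $O(2^{-j})$. Summing (3) and using Lemma 5(a) gives
$$V_t\le V_{\tau_k}+O(2^{-k})\qquad\text{for all }t\ge\tau_k.\tag{7}$$
In particular, $V_t$ and $\zeta_t$ are bounded.

We claim that $H(\zeta_{\tau_k})=O(2^{-k})$. This is trivial if $D=0$, so let $D\ge1$.

*Step 2: each piece follows (4).* Since $\zeta_t$ is bounded, the coordinates of $\sigma_0(\zeta_t)$ on $S_0$ are bounded away from zero. Hence $\sigma_0(\zeta_t)+\theta_kqd\in\Delta_{n_0}$ for large $k$. As $\Pi$ is $1$-Lipschitz, Lemma 5(b,c) gives, throughout episode $k$,
$$X_t=\sigma(\zeta_t)+\theta_kqd+O(t_k^{-\kappa}).$$
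Consequently, up to errors $O(t_k^{-\kappa})$,
$$PAX_t=J\nabla H(\zeta_t)+\theta_kqb,\qquad d_k\cdot\big((AX_t)_0-w_k\big)=-b\cdot\nabla H(\zeta_t),\qquad y_t-x_{0,t}=\theta_kqd_k .$$

Within a piece, the updates of $(\zeta,\log\frac q{1-q},I)$ are therefore Euler steps for (4) and (5). By Lemma 5(a), the partial sums of their perturbations are $O(t_k^{-\kappa})$. In these coordinates the vector field is bounded and Lipschitz, and the step sizes of a piece sum to at most $2$. Gronwall's inequality bounds the error over a piece by $O(t_k^{-\kappa})$. It follows that:

1. a completed block that starts at $\zeta$ and uses draws $\omega$ ends within $O(t_k^{-\kappa})$ of $\Theta(\zeta,\theta_k,\omega)$;
2. during any $D$ consecutive pieces, $H(\zeta_t)$ varies by $O(\theta_k)$;
3. throughout the episode, $I=H(\zeta_t)-H(\zeta_{t_k})+O(M_kt_k^{-\kappa})$.

*Step 3: late episodes succeed.* Regard the draws of episode $k$ as a table revealed one piece at a time, and let $\omega_j$ be the entries for block $j$. Put $Y_0=\zeta_{t_k}$. If the episode completes $j$ blocks and the resulting value of $\zeta_t$ is within $t_k^{-\kappa/2}$ of $Y_j$, let $Y_j'$ be that value. Otherwise let $Y_j'=Y_j$. Put $Y_{j+1}=\Theta(Y_j',\theta_k,\omega_{j+1})$.

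For each integer $E$, Lemma 8 (with $\kappa/2$) and the Borel–Cantelli lemma show that almost surely only finitely many episodes have $H(Y_0)\le E$ and violate (6). The energy is bounded, so (6) holds for all large $k$.

For large $k$, item 1 and induction show that $Y_j'$ is the actual state after every completed block. Items 2 and 3 then give $I\le2^{-k}+O(\theta_k)<2^{1-k}$ throughout the episode. The episode takes $O(M_kt_k^p)=o(t_k)$ rounds, while $t_{k+1}\ge2t_k$. So it is not stopped early. Fewer than $D$ pieces follow block $j_k$, and the claim follows from (6) and item 2.

*Step 4: the rate.* By the claim, Lemma 5(c) and (7), we have $V_t=O(2^{-k})$ for $t\ge\tau_k$. For these $t$ also $|y_t-x_{0,t}|=O(\theta_k)$, so $|X_t-x^*|=O(2^{-k/2})$. The largest $k$ with $\tau_k\le t$ satisfies $t_k\le t<t_{k+2}$. Hence $k\ge c\log t/(\log\log t)^2$ for an absolute constant $c$. ∎

**Remark 10.** Definition 4 covers the following cases.

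- *Exact or sampled feedback.* Payoff vectors against the others' mixed strategies or realized actions are bounded and unbiased.
- *Bandit feedback.* Each player mixes her strategy with weight $t^{-1/3}$ on the uniform distribution, samples an action, and sees only her realized payoff. The importance-weighted estimate has $\rho=\lambda=1/3$, so any $p\in(2/3,1)$ is allowed.
- *Linear and optimistic MWU.* With exact feedback, linear MWU uses $\gamma_t^{-1}\log(1+\gamma_tu)=u+O(\gamma_t)$ in place of $u$. An optimistic learner plays within $O(\gamma_t)$ of (2). Both amount to a bias with $\rho=p$.

### 3.3 Connectivity is necessary

**Theorem 11.** *Consider a game as in Lemma 1 that is not connected for player $0$, and let the learners use MWU. There is admissible feedback with $|\hat u_t-AX_t|=1/t$ under which $X_t$ does not converge to $x^*$, whatever player $0$ does.*

**Proof.** Let $\mathcal C$ be a component of the subgraph in Definition 2 that does not contain $0$. Its outside neighbours are non-mixing learners. Write $H_{\mathcal C}$ and $J_{\mathcal C}$ for the parts of $H$ and $J$ belonging to $\mathcal C$, and put $g_t=\nabla H_{\mathcal C}(\zeta_{\mathcal C,t})$. Let $\hat u_t=AX_t+\beta_t$ with $\beta_t=g_t/(t|g_t|)$. If $g_t=0$, let $\beta_t$ be any vector of norm $1/t$ in $\bigoplus_{i\in\mathcal C}W_i$.

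Suppose $X_t\to x^*$. Actions outside the support are strictly suboptimal, so the learners give them weight $O(e^{-c\Gamma_t})$. For MWU, $\sigma_i(\zeta_t)$ is $x_{i,t}$ conditioned on $S_i$. Hence
$$\zeta_{\mathcal C,t+1}=\zeta_{\mathcal C,t}+\gamma_t\big(J_{\mathcal C}g_t+\beta_t+o(1/t)\big).$$
By convexity and antisymmetry, $H_{\mathcal C}$ increases in round $t$ by at least $\gamma_t|g_t|(1-o(1))/t$. If $g_t=0$ in a late round, the step is nonzero and $H_{\mathcal C}$ becomes positive. So $H_{\mathcal C}$ is eventually positive and nondecreasing. But $X_t\to x^*$ forces $H_{\mathcal C}\to0$, a contradiction. ∎

## 4 No-instant-regret guarantees

Following Dinh et al. (2020), the instant regret of player $i$ compares her payoff with that of the best action in each round:
$$IR^i_T=\sum_{t\le T}\Big(\max_a(AX_t)_i(a)-X_{i,t}\cdot(AX_t)_i\Big).$$

**Theorem 12.** *Under the hypotheses of Theorem 9, almost surely every player $i$ has*
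$$IR_T^i=O\big(T^{1-c_0/(\log\log T)^2}\big)=o(T).$$
*Moreover, against arbitrary opponents, LRCC departs from its own FTRL iterate in at most $T^{p+o(1)}$ of the first $T$ rounds.*

**Proof.** Each summand is a Lipschitz function of $X_t$ that vanishes at $x^*$. For $3\le t\le T$, Theorem 9 bounds it by $O(t^{-c_0/(\log\log T)^2})$, and summing gives the first claim. Up to round $T$ there are at most $\sum_{t_k\le T}M_k=T^{o(1)}$ pieces, each containing at most $T^p+1$ of these rounds. ∎

Thus the learners acquire the no-instant-regret property without changing their algorithms.

## 5 Conclusion

In almost every zero-sum network game, whether one player can guarantee stability against admissible learners is decided by her position among the mixing players. She needs no knowledge of the payoffs. The rate proved here is slower than any fixed power of $t$, and we have no control of the constants as the network grows. Better bounds, constant step sizes and non-steep regularizers remain open.

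## Appendix A. Proofs

### A.1 Proof of Lemma 1

Choose a neighbour $j(i)$ of each player $i$. For $r=(r_0,\dots,r_N)$, let $A^r$ arise from $A$ by adding $r_i\mathbf 1^\top$ to block $(i,j(i))$ and subtracting its transpose from block $(j(i),i)$. On $\mathcal X$, the vector $A^rx$ equals $Ax+r$ up to a constant in each player's block. For every choice of supports, $J$ is unchanged.

Fix $A$ and the supports. An equilibrium of $A^r$ with these supports solves $P(Ax+r)=0$ in the affine hull of the face. If $J$ is singular, this is solvable only for $r$ in a proper affine subspace. Otherwise the solution is unique and depends only on $Pr$. A tie involving an action $a\notin S_i$ is then a nontrivial affine condition on $r_i(a)$.

So for almost every $r$, the game $A^r$ has finitely many equilibria, each with the two other stated properties. The equilibrium set is nonempty, and convex by (1), so it is a single point. Since $A\mapsto A^r$ is a translation, Fubini's theorem completes the proof. ∎

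### A.2 Proof of Lemma 5

We decrease $\kappa$ as needed.

(a) For small $\kappa$, both $\sum t^{\kappa-p-\rho}$ and $\sum t^{2\kappa-2p+\lambda}$ are finite. Hence $\sum t^\kappa\gamma_tv_t\cdot(\hat u_t-AX_t)$ is an $L^2$-bounded martingale plus an absolutely convergent series, and $\sum t^\kappa\gamma_t^2|\hat u_t|^2$ has finite mean. Both series converge almost surely, and summation by parts gives the tail bounds.

(b) Summing (3) and using (a) gives $\sum_{s<t}\gamma_s(x'-x_s)\cdot AX_s\le O(1)$ for every vertex $x'$ of $\mathcal X$. The term $x_s\cdot AX_s$ is bounded and vanishes outside episodes, whose step sizes up to round $t$ sum to $t^{o(1)}$. Thus $x'\cdot A\bar X_t\le t^{o(1)}/\Gamma_t$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to (1), with $\Gamma_t\asymp t^{1-p}$, this gives the first bound. The second follows from $z_t=\Gamma_tA\bar X_t+O(1)$.

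(c) By (b) and Lemma 1, for large $t$ every action outside $S_i$ has a score at least $c\Gamma_t$ below all scores in $S_i$. Let $\delta$ be the total weight that $x_t$ puts outside the supports. Move this weight into the supports to obtain $x'\in\mathcal X^*$. Optimality of $x_t$ gives
$$c\Gamma_t\delta\le z_t\cdot(x'-x_t)\le h(x')-h(x_t)\le C,$$
so $\delta=O(1/\Gamma_t)$. If $\alpha$ is the Hölder exponent of $h$, then
$$V_t\le z_t\cdot(x'-x^*)-h(x')+h(x^*)+C\delta^\alpha\le H(\zeta_t)+C\delta^\alpha .$$
Finally, strong convexity gives $\frac\mu2|x_t-\sigma(\zeta_t)|^2\le V_t-H(\zeta_t)$. ∎

### A.3 Proof of Lemma 6

For a set $\mathcal I$ of mixing players, put $W_{\mathcal I}=\bigoplus_{i\in\mathcal I}W_i$ and $\mathcal X_{\mathcal I}=\prod_{i\in\mathcal I}\Delta(S_i)$. Call $v\in W_{\mathcal I}$ *$\mathcal I$-regular* if, for each $i\in\mathcal I$, the coordinates of $v_i$ on $S_i$ are distinct. Such a $v$ has a unique maximizer $\operatorname{top}(v)$ on $\mathcal X_{\mathcal I}$, which is a vertex. A vector is *regular* if it is $\mathcal I$-regular for some $\mathcal I$.

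Let $\mathcal D$ be the finite set of differences of two vertices of $\mathcal X^*$. Let $\mathcal U$ be the finite family of subspaces spanned by subsets of $\mathcal D$. For $U\in\mathcal U$, let $\Phi(U)$ be the set of mixing players $j$ with $W_j\subseteq U$.

*Step 1: generic properties.* There are finitely many choices of supports, so we may fix one. After discarding null sets of games and of $y^\circ$, the following hold for all $U\in\mathcal U$. None of them involves the regularizers.

- **(G1)** $J_{ij}\ne0$ for adjacent mixing players $i,j$. The vectors $b$ and $J\xi$, $\xi\in\mathcal D$, are regular.
- **(G2)** If $J^{-1}W_i\subseteq U$, then $J^{-1}W_i\subseteq W_{\Phi(U)}$.
- **(G3)** Suppose $J^{-1}b\in U$. If player $0$ is mixing, then $W_0\subseteq U$. If not, then $J^{-1}W_i\subseteq U$ for each of her mixing neighbours $i$.

For (G1), the claim about $J_{ij}$ is clear. If $\xi$ vanishes on all neighbours of $i$, then $(J\xi)_i=0$. Otherwise the difference of any two coordinates of $(J\xi)_i$ on $S_i$ is a nonzero linear function of $A$. Likewise $b_i=0$ unless $i$ is adjacent to $0$. In the adjacent case, for almost every $A$, each such difference for $b_i$ is a nonconstant affine function of $y^\circ$.

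For (G2), the inclusion $J^{-1}W_i\subseteq U$ is an algebraic condition. It holds either on a null set or for all invertible $J$ allowed by the graph. In the second case $U$ contains the sum of the spaces $J^{-1}W_i$ over all these $J$. Replacing $J$ by $B^\top JB$ shows that this sum is invariant under every invertible block-diagonal $B$. It is therefore a sum of some of the $W_j$, and so lies in $W_{\Phi(U)}$.

For (G3), the map $y^\circ\mapsto J^{-1}b$ is affine. Outside a null set of $y^\circ$, the hypothesis therefore implies $J^{-1}PAd'\in U$ for every $d'\in\mathbb R^{n_0}$ with zero sum. If player $0$ is mixing, take $d'\in W_0$. If not, fix $d'\neq0$. Then $J$ does not involve the blocks $A_{i0}$, and as these vary, $PAd'$ ranges linearly over the sum of the $W_i$ with $i$ adjacent to $0$. Unless $J^{-1}$ maps that whole space into $U$, the inclusion holds only on a null set of games.

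*Step 2: saturation.* Let $\Sigma$ be a submanifold as in the lemma, and let $\mathcal T=\bigcap_{\zeta\in\Sigma}T_\zeta\Sigma$. Then $b\in\mathcal T$.

Take $v\in\mathcal T$ and $\zeta\in\Sigma$. The constant field $v$ is tangent to $\Sigma$, so for small $s$ translation by $sv$ maps a neighbourhood of $\zeta$ in $\Sigma$ into $\Sigma$. Hence $T_{\zeta+sv}\Sigma=T_\zeta\Sigma$, and
$$J\nabla H(\zeta+sv)\in T_\zeta\Sigma$$
for small $s$. By analyticity this inclusion holds for all real $s$.

Suppose $v$ is $\mathcal I$-regular. As $s\to\infty$, the components of $\sigma(\zeta+sv)$ in $\mathcal I$ tend to $\operatorname{top}(v)$, because $h$ is bounded. The other components do not move. Subtracting two such limits gives a vector that does not depend on $\zeta$:
$$J\big(\operatorname{top}(v)-\operatorname{top}(v')\big)\in\mathcal T\qquad\text{for all }\mathcal I\text{-regular }v,v'\in\mathcal T.\tag{8}$$

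*Step 3: a retraction.* Let $L\subseteq\mathcal T$ be spanned by $b$ and by those $J\xi$, $\xi\in\mathcal D$, that lie in $\mathcal T$. Put $U=J^{-1}L$, and let $\mathcal I$ be the smallest set with $L\subseteq W_{\mathcal I}$. By (G1), the $\mathcal I$-regular vectors are dense in $L$. Let $Q$ be the convex hull of their tops, and let $U'$ be spanned by the differences of these tops. By (8), $U'\subseteq U$.

By density, every $v\in L$ has the same maximum over $Q$ as over $\mathcal X_{\mathcal I}$. So these two polytopes have the same orthogonal projection onto $L$, and this projection has nonempty interior in $L$. Hence $U'$ projects onto $L$. Since $\dim U=\dim L$, we conclude that $U=U'\in\mathcal U$ and that $U$ projects bijectively onto $L$.

For $x\in\mathcal X_{\mathcal I}$, let $\psi(x)$ be the unique point of $Q$ with the same projection as $x$. The map $\psi$ is affine. Its linear part is the identity on $U$ and has kernel $W_{\mathcal I}\cap L^\perp$.

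Let $j\in\Phi(U)$, so that $W_j\subseteq U\subseteq W_{\mathcal I}$. With $x_{-j}$ fixed, $x_j\mapsto\psi(x)_j$ is a translation of the simplex $\Delta(S_j)$ into itself, and hence is the identity. Thus $\psi(x)_j=x_j$ for all $x$, and the kernel $W_{\mathcal I}\cap L^\perp$ is orthogonal to $W_j$. We have shown that
$$W_j\subseteq L\qquad\text{for all }j\in\Phi(U).\tag{9}$$

*Step 4: propagation along the graph.* Write $\Phi=\Phi(U)$. For $j\in\Phi$, (9) gives $J^{-1}W_j\subseteq U$, and then (G2) gives $J^{-1}W_j\subseteq W_\Phi$. Hence $JW_\Phi=W_\Phi$. By (G1), $\Phi$ contains all mixing neighbours of its members.

Now apply (G3), using $J^{-1}b\in U$. If player $0$ is mixing, then $0\in\Phi$. If not, each of her mixing neighbours $i$ has $J^{-1}W_i\subseteq W_\Phi$ by (G2). Then $W_i\subseteq JW_\Phi=W_\Phi$, so $i\in\Phi$. In both cases connectivity implies that $\Phi$ contains every mixing player. Therefore $U=L=\mathcal T=W$. ∎

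### A.4 Proof of Lemma 7

*Step 1: full rank.* Fix $\zeta$ and $\theta>0$. Let $r_n$ be the maximal rank of the endpoint of $n$ pieces as a function of the $2n$ draws, with $r_0=0$. The maximum is attained at an interior point of the cube, and near that point the image is a submanifold $\Sigma$ of dimension $r_n$.

Append a piece $(q,s)$ with $s=0$. The derivatives in the earlier draws are unchanged, and the derivative in $s$ is $J\nabla H+\theta qb$. So $r_{n+1}\ge r_n$, and equality forces $J\nabla H+\theta qb$ to be tangent to $\Sigma$ for all $q\in[0,1]$. By Lemma 6, equality implies $r_n=D$. Thus $r_D=D$.

Let $G(\zeta,\theta,\omega)$ be the sum of the squared $D\times D$ minors of $\partial_\omega\Theta$. Both $\Theta$ and $G$ are jointly analytic, and we have shown that $G(\zeta,\theta,\cdot)\not\equiv0$ for $\theta>0$.

*Step 2: a polynomial lower bound.* We use two facts about the structure $\mathbb R_{\rm an}$ generated by analytic functions on compact boxes (van den Dries and Miller, 1996). A positive definable function of $\varepsilon\in(0,1]$ exceeds some power of $\varepsilon$ near $0$. In a definable family of subsets of the line, the number of components is bounded.

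Consider the minimum of $\max_{\omega\in Q}G(\zeta,\theta,\omega)$ over $\zeta\in K$, $\theta\in[\varepsilon,1]$ and axis-parallel cubes $Q\subseteq[0,1]^{2D}$ of side $\varepsilon$. It is definable, and it is positive by analyticity and compactness. So it is at least $\varepsilon^{2\nu}$ for some integer $\nu\ge1$ and all small $\varepsilon$. For such $\zeta$ and $\theta$, the set $Z=\{\omega:G<\varepsilon^{2\nu}\}$ contains no cube of side $\varepsilon$.

Put $Z_0=Z$ and $Z_i=\{\omega:\omega+[0,\varepsilon]e_i\subseteq Z_{i-1}\}$, where $e_i$ is the $i$th coordinate vector. On a line in direction $e_i$, passing from $Z_{i-1}$ to $Z_i$ removes length at most $\varepsilon$ from each of boundedly many components. Since $Z_{2D}$ is empty, $\operatorname{vol}Z\le C\varepsilon$.

*Step 3: local inversion.* Divide $[0,1]^{2D}$ into equal cubes of side comparable to $\varepsilon^{\nu+1}$. Call a cube *good* if it is not contained in $Z$. The other cubes have total volume at most $C\varepsilon$.

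At some point of a good cube, some $D\times D$ submatrix of $\partial_\omega\Theta$ has determinant at least $c\varepsilon^\nu$ in absolute value. Its entries are bounded, so its least singular value is also at least $c\varepsilon^\nu$. The submatrix varies by $O(\varepsilon^{\nu+1})$ over the cube, and also when $\zeta$ is replaced by any $\zeta'$ with $|\zeta'-\zeta|\le\eta:=\varepsilon^{2\nu+2}$.

Freeze the other $D$ coordinates to obtain a *slice* of the cube. On each slice, $\Theta(\zeta',\theta,\cdot)$ multiplies distances by at least $c\varepsilon^\nu$, and its absolute Jacobian lies in $[c\varepsilon^\nu,C]$. In particular it is injective. If $\omega$ has distance $\delta$ from the boundary of the slice, the image contains the ball of radius $c\varepsilon^\nu\delta$ around the image of $\omega$. The three claims now follow for a large enough $R$.

(a) Take $\varepsilon=\theta$. Each good cube contributes a density of at most $C\theta^{-\nu}$, and the number of cubes is polynomial in $1/\theta$.

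(b) Take $\varepsilon=\theta$ and one good cube, with centre $\omega^\circ$. If a slice passes within $\eta$ of $\omega^\circ$ and $|\zeta'-\zeta|\le\eta$, its image contains the ball of radius $\eta$ around $\Theta(\zeta,\theta,\omega^\circ)$. So $\mathcal P(\zeta',\cdot)$ dominates $c\eta^D$ times Lebesgue measure on that ball.

(c) Let $|\zeta'-\zeta|\le\eta$. Remove from each slice a boundary layer of width $C\eta\varepsilon^{-\nu}$, which is a fraction $O(\varepsilon)$ of it. For every remaining $\omega$ there is $\omega'$ in the slice, within $C\eta\varepsilon^{-\nu}$ of $\omega$, such that $\Theta(\zeta',\theta,\omega')=\Theta(\zeta,\theta,\omega)$. The two Jacobians at these points have ratio $1+O(\eta\varepsilon^{-2\nu})$. So the two images of the uniform law on the slice are within $C\varepsilon$ in total variation. Average over slices and add the volume of the cubes that are not good. ∎

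### A.5 Proof of Lemma 8

Write $\theta=\theta_k$ and $E_0=H(Y_0)$. Apply Lemma 7 to a ball $K$ centred at $\zeta^*$ that contains $\{H\le3E+3\}$.

*Step 1: removing the errors.* Put $\varepsilon=t_k^{-\kappa/R}$, so that $M_k\varepsilon\le\theta$ for large $k$. When $Y_j\in K$, Lemma 7(c) shows that the law of $Y_{j+1}$ given $Y_0,\dots,Y_j$ is within $C\varepsilon$ of $\mathcal P(Y_j,\cdot)$. Paths satisfying (6) stay in $K$. By coupling step by step, at a cost of $C\theta$ in probability, we may assume that $(Y_j)$ is the Markov chain with kernel $\mathcal P$.

*Step 2: an invariant measure.* Let $\ell=J^{-1}b$ and
$$\pi(d\zeta)=\exp\big(-2H(\zeta)/\theta-\ell\cdot\zeta\big)\,d\zeta .$$
In the coordinates $(\zeta,\log\frac q{1-q})$, the field (4) is divergence free, since $\operatorname{tr}(J\nabla^2H)=0$. The uniform law of $q$ has density $q(1-q)$ in these coordinates. Using $\ell\cdot b=0$ and $\ell\cdot J\nabla H=-b\cdot\nabla H$, we find along (4) that
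$$\frac{d}{ds}\Big[-\frac{2H}\theta-\ell\cdot\zeta+\log\big(q(1-q)\big)\Big]=\big(-2q+1-(1-2q)\big)\,b\cdot\nabla H=0 .$$
So the flow preserves the product of $\pi$ with the uniform law of $q$. Hence $\pi$ is invariant under a piece, and under $\mathcal P$. As $H$ grows at least linearly, $\pi$ is finite for small $\theta$, and
$$\pi(H>a)\le Ce^{-2a/\theta}\qquad\text{for }0\le a\le3E+3.\tag{10}$$

*Step 3: the energy does not overshoot.* By Lemma 7(a), after discarding mass $C\theta$ the law of $Y_1$ has Lebesgue density at most $\theta^{-R}$. By (5), it is supported on $\{H\le E_0+C\theta\}$. Let $f_j\pi$ be the evolution of this remaining measure under $\mathcal P$. Then
$$f_1\le\Lambda:=C\theta^{-R}e^{2E_0/\theta},$$
and invariance gives $f_j\le\Lambda$ for all $j$. By (10), $f_j\pi$ gives the set $\{H>E_0+2^{-k}\}$ mass at most $C\theta^{-R}\exp(-2^{k+1})$. The sum over $j\le M_k$ is at most $\theta$ for large $k$. This proves the first part of (6).

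*Step 4: the energy falls.* Norms in this step are in $L^2(\pi)$. Expanding the square and using invariance gives
$$\delta_j:=\|f_j\|^2-\|f_{j+1}\|^2=\iint\big(f_j(\zeta)-f_{j+1}(\zeta')\big)^2\,\mathcal P(\zeta,d\zeta')\,\pi(d\zeta).$$
Let $B$ be a ball of radius $r=\theta^R$ with centre in $K$, and let $f_B$ be the $\pi$-mean of $f_j$ on $B$. Since the mean minimizes the squared error, Lemma 7(b) yields
$$\int_B(f_j-f_B)^2\,d\pi\le\theta^{-R}\delta_j.\tag{11}$$

Join $B$ to the ball $B^*$ of radius $r$ around $\zeta^*$ by at most $C/r$ balls of radius $r$, with centres on a straight segment and consecutive centres at most $r$ apart. By convexity, $H$ decreases along this segment. Also $H$ is Lipschitz, $r\le\theta$, and $\ell\cdot\zeta$ is bounded on $K$. Therefore consecutive balls $B',B''$ satisfy $\pi(B'\cap B'')\ge c\,\pi(B)$. Applying (11) to both gives
$$\pi(B)\,(f_{B'}-f_{B''})^2\le C\theta^{-R}\delta_j .$$
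Moreover $f_{B^*}\le1/\pi(B^*)\le Cr^{-D}$ and $\pi(B)\le C$. Summing along the chain bounds $\int_Bf_j^2\,d\pi$ by a fixed power of $1/\theta$ times $\delta_j+1$.

The ball $K$ is covered by $Cr^{-D}$ such balls. Outside $K$, (10) gives $\int f_j^2\,d\pi\le C\Lambda^2e^{-6(E+1)/\theta}\le1$. So there is a fixed $R'$ with $\|f_j\|^2\le\theta^{-R'}(\delta_j+1)$, that is,
$$\|f_{j+1}\|^2\le(1-\theta^{R'})\|f_j\|^2+1 .$$

Now $\|f_1\|^2\le\Lambda\le e^{C/\theta}$, and $j_k$ outgrows every power of $1/\theta$. Hence $\|f_{j_k}\|^2\le2\theta^{-R'}$ for large $k$. By Cauchy–Schwarz and (10), $f_{j_k}\pi$ gives the set $\{H>2^{-k}\}$ mass at most $C\theta^{-R'/2}\exp(-2^k)\le\theta$. This proves the second part of (6). ∎
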